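\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\td}{td}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Generic Frameworks on Strongly 6-Connected Sensing Graphs are Globally Rigid in $SE(2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ robots in the plane, each measuring bearings to some of the others in its own body frame. Zelazo, Franchi and Robuffo Giordano showed that a non-collinear team is infinitesimally rigid in $SE(2)$ exactly when its directed bearing rigidity matrix has rank $3n-4$. This test does not exclude a second formation with the same measurements. We obtain global uniqueness for generic positions and arbitrary attitudes. If the sensing graph is strongly $6$-connected, then the rank is $3n-4$ and the bearings determine all poses up to a common translation, rotation and scaling. No measurement needs to be reciprocated. The constant is optimal in two senses: on strongly $5$-connected graphs the rank can be smaller, and full rank need not give uniqueness. For arbitrary sensing graphs with $n\ge4$, uniqueness holds whenever the rank test is passed after the deletion of any one robot. For random sensing graphs with independent edges, both the rank test and global rigidity are equivalent, with probability tending to one, to every robot measuring at least one bearing.
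\end{abstract}

\section{Introduction}

Robots that work indoors, underground or under water cannot rely on satellite positioning, and often cannot rely on a compass either. A camera still gives each robot the directions to some of its teammates. These directions are expressed in the body frame of the observer, and a limited field of view means that the observed robot need not see the observer. At best, such data determine the formation up to translation, rotation and scale.

Rigidity theory offers two versions of this property. \emph{Infinitesimal rigidity} rules out small deformations that preserve the measurements, while \emph{global rigidity} rules out every other solution. When all bearings are given in a common frame the constraints are linear, and the first property implies the second \cite{ZZ}. Unknown attitudes make the constraints nonlinear, and the implication fails.

The theory for body-frame bearings in the plane was introduced by Zelazo, Franchi and Robuffo Giordano \cite{ZFR}. Their main theorem characterizes infinitesimal rigidity by the rank of a matrix, and it leads to an estimator that converges from good initial guesses. They also define global rigidity in $SE(2)$, but give no criterion for it. Without one, an estimate that reproduces every measurement may still be wrong.

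\subsection*{Related Work and Contribution}

Much of the later work is infinitesimal. The rank test was extended to other state spaces in \cite{MCZ}, and was related to angle rigidity on directed graphs in \cite{PCMG}. Dewar et al.\ \cite{Dewar} study planar angle constraints through edge-colored graphs. They characterize generic minimal rigidity for two colors and conjecture a characterization in general.

Global results are known for special sensing patterns. For undirected graphs, Laman's condition characterizes generic uniqueness under signed angles \cite{HJ} and unsigned angles \cite{HJZS}. The latter paper notes that the graph condition for body-frame bearings remains unclear. Reciprocal sensing is special because two agents that see each other know their relative attitude. Uniqueness is also known for certain formations built one agent at a time \cite{CCL}. The ambiguities that occur when every camera sees every landmark are classified in \cite{AO,KA}.

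This paper proves three results, all for generic positions.
\begin{enumerate}
\item Strong $6$-connectivity implies both the rank condition of \cite{ZFR} and global rigidity (Theorem~\ref{thm:main}). The constant cannot be lowered, even if the rank condition is added as a hypothesis.
\item On any directed graph with at least four vertices, the rank condition for all vertex-deleted subgraphs implies global rigidity (Theorem~\ref{thm:deleted}).
\item On a random directed graph of any density, the necessary condition of \cite{ZFR} that all out-degrees be positive is, with probability tending to one, sufficient for global rigidity (Corollary~\ref{cor:random}).
\end{enumerate}
The conditions in the first two results are sufficient but not necessary. We do not characterize all globally rigid graphs.

The first two results have counterparts for distance measurements. Every $6$-connected graph is rigid in the plane by a theorem of Lov\'asz and Yemini \cite{LY}, and globally rigid by a theorem of Jackson and Jord\'an \cite{JJ}. The theorem of \cite{LY} is equivalent to the case of our first result in which every edge is reciprocated. Our second result is the analogue of a theorem of Tanigawa \cite{Tan}.

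We borrow from Vill\'anyi \cite{Vil} the method of deleting vertices with rigid neighborhoods and then averaging over a random vertex order. The idea that a freely moving vertex forces uniqueness among its neighbors comes from \cite{JJS,Tan}. Treating $z$ and $\bar z$ as independent coordinates is also familiar; see \cite{Capco}. We apply the averaging to the transcendence degree of a pair of equivalent frameworks. The main new ingredients are a one-agent uniqueness statement for bearings (Proposition~\ref{prop:local}) and a count showing that one-way edges compensate for the unknown attitudes (Proposition~\ref{prop:class}).

The infinitesimal theory is recalled in \S\ref{sec:inf}, and the two theorems are proved in \S\ref{sec:global}. Estimation and random graphs are treated in \S\ref{sec:est}. The sharpness examples are in \S\ref{sec:ex}, and \S\ref{sec:concl} lists open questions.

\subsection*{Preliminaries and Notations}

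A directed graph $\G=(\V,\E)$ has $n=|\V|$ vertices and no loops. The edge $(v,u)$ means that $v$ senses $u$. The sets of out-neighbors and in-neighbors of $v$ are $N^+(v)$ and $N^-(v)$, and $N(v)$ is their union. Square brackets, as in $N[v]$ and $N^+[v]$, add $v$ itself. The graph is \emph{strongly $k$-connected} if $n>k$ and it remains strongly connected after any set of fewer than $k$ vertices is deleted. All in-degrees and out-degrees are then at least $k$.

We identify the plane with $\CC$ and write $x_+=\max\{x,0\}$. For a tuple $x$ of complex numbers and a field $F\subseteq\CC$, $\td(x/F)$ is the transcendence degree of $F(x)$ over $F$, and $\td(x)=\td(x/\QQ)$. We use additivity of transcendence degree in towers, and two standard forms of the Jacobian criterion. First, the values of rational functions over $\QQ$ at an algebraically independent point have transcendence degree equal to the rank of their Jacobian there. Second, if $x\in\CC^m$ satisfies equations over $F$ whose Jacobian at $x$ has rank $j$, then $\td(x/F)\le m-j$.

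\section{Infinitesimal Rigidity Theory}\label{sec:inf}

This section recalls the model of \cite{ZFR} and restates its rank test in algebraic terms.

\begin{definition}
An \emph{$SE(2)$ framework} $(\G,p,\psi)$ assigns a position $p_v\in\CC$ and an attitude $\psi_v\in\mathcal S^1$ to each vertex, with $p_u\ne p_v$ on every edge. The \emph{bearing} of the edge $(v,u)$ is $\beta_{vu}=\arg(p_u-p_v)-\psi_v$. The placement $p$ and the framework are \emph{generic} if the $2n$ numbers $p_v,\bar p_v$ are algebraically independent over $\QQ$.
\end{definition}

Almost every placement is generic, and genericity puts no restriction on $\psi$.

\begin{definition}
Two frameworks on $\G$ are \emph{equivalent} if they have the same bearings on $\E$. They are \emph{congruent} if they have the same bearings on all ordered pairs. A framework is \emph{globally rigid} if every equivalent framework is congruent to it.
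\end{definition}

Call $q$ \emph{similar} to $p$ if $q=\alpha p+\gamma$ with $\alpha,\gamma\in\CC$ and $\alpha\neq0$. Suppose that the points $p_v$ are distinct and not all collinear. Then $(\G,q,\phi)$ is congruent to $(\G,p,\psi)$ exactly when $q=\alpha p+\gamma$ and $\phi=\psi+\arg\alpha$ for some such $\alpha,\gamma$. If the frameworks are equivalent and $q=\alpha p+\gamma$, the condition on $\phi_v$ is automatic at every vertex of positive out-degree.

The \emph{directed bearing rigidity matrix} $\B_\G$ is the Jacobian of the bearings. Its row for $(v,u)$ is the linear form
\[
\operatorname{Im}\frac{\dot p_u-\dot p_v}{p_u-p_v}-\dot\psi_v .
\]
A framework is \emph{infinitesimally rigid} if $\B_\G$ has the same kernel as the matrix of the complete directed graph.

\begin{thm}[\cite{ZFR}]\label{thm:ZFR}
A framework whose points are distinct and not all collinear is infinitesimally rigid if and only if $\rk[\B_\G]=3n-4$.
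\end{thm}

To eliminate the attitudes, put $m_{vu}=(p_u-p_v)/(\bar p_u-\bar p_v)$. Let $A_\G(p)$ be the list of the numbers
\[
m_{vu}/m_{vu'}=e^{2\mathrm{i}(\beta_{vu}-\beta_{vu'})},\qquad (v,u),(v,u')\in\E .
\]
Equivalent frameworks have the same list, and so do similar placements. Let $\sigma(\G)$ be the number of vertices of positive out-degree. A velocity $\dot p$ extends to a kernel vector of $\B_\G$ exactly when $dA_\G(\dot p)=0$, and it then determines $\sigma(\G)$ of the angular velocities. Hence $\rk[\B_\G]=\rk[dA_\G]+\sigma(\G)$. For generic $p$ and $n\ge3$ define
\begin{align*}
\delta(\G)&=2n-4+\sigma(\G)-\rk[\B_\G]\\
&=2n-4-\td(A_\G(p))\ \ge 0 .
\end{align*}
The rank condition of Theorem~\ref{thm:ZFR} says that $\delta(\G)=0$ and $\sigma(\G)=n$.

The \emph{shape} of an ordered triple $(a,b,c)$ in $p$ is $(p_c-p_a)/(p_b-p_a)$. The next proposition allows us to consider generic placements only.

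\begin{prop}\label{prop:generic}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Suppose $\delta(\G)=0$, $p$ is generic and $A_\G(q)=A_\G(p)$. Then $q$ is similar to a generic placement, and all its shapes are algebraic over $\QQ(A_\G(p))$.
\item[(b)] If $\delta(\G)>0$, there are generic placements $p,q$ that are not similar and satisfy $A_\G(p)=A_\G(q)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take an edge, say $(1,2)$, and put $f_v=(q_v-q_1)/(q_2-q_1)$. The list $A_\G(q)$ has transcendence degree $2n-4$ and is rational in the $2n-4$ numbers $f_v,\bar f_v$ with $v\ne1,2$. These numbers are therefore algebraically independent, and algebraic over the list. Every shape of $q$ is rational in them. The placement $\alpha f+\gamma$ is generic if $\alpha,\bar\alpha,\gamma,\bar\gamma$ are algebraically independent over them.

(b) Near a generic placement $A_\G$ has constant rank. In suitable local coordinates its level sets are thus parallel slices of dimension at least five. By Fubini's theorem, almost every point of some slice is generic. A similarity class has dimension four, so these points are not all similar.
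\end{proof}

\section{Global Rigidity in $SE(2)$}\label{sec:global}

Our main result is the following.

\begin{thm}\label{thm:main}
Every generic $SE(2)$ framework on a strongly $6$-connected directed graph has $\rk[\B_\G]=3n-4$ and is globally rigid.
\end{thm}

The proof compares two generic placements $p,q$, and it needs some preparation. For distinct $u,v$ define
\[
\lambda_{uv}=\frac{q_u-q_v}{p_u-p_v},\qquad \tau_{uv}=\frac{\lambda_{uv}}{\bar\lambda_{uv}} .
\]
Both are symmetric in $u$ and $v$. The equality $A_\G(p)=A_\G(q)$ holds exactly when there are numbers $t_v$ with
\begin{equation}\label{eq:t}
\tau_{vu}=t_v\quad\text{for all }(v,u)\in\E .
\end{equation}

\begin{definition}
A set of at least two vertices is \emph{coherent} if $q$ is similar to $p$ on it, that is, if $\lambda$ is constant on its pairs. A \emph{body} is a maximal coherent set.
\end{definition}

We use three elementary facts.
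\begin{enumerate}
\item[(F1)] If $\lambda_{uv}$ is the same for all $u\in U$, then $U\cup\{v\}$ is coherent.
\item[(F2)] Two coherent sets with two common vertices have a coherent union. Distinct bodies thus share at most one vertex.
\item[(F3)] If $\tau_{ab}=\tau_{bc}=\tau_{ac}$, then $\{a,b,c\}$ is coherent.
\end{enumerate}
To see (F3), note that the two quotients in
\[
p_a-p_c=\frac{\lambda_{ab}}{\lambda_{ac}}(p_a-p_b)+\frac{\lambda_{bc}}{\lambda_{ac}}(p_b-p_c)
\]
are real. The three points are not collinear, so both quotients equal one.

Write $x_v=(p_v,\bar p_v,q_v,\bar q_v)$. We first bound the freedom that remains in $x_v$ once some other vertices are known.

\begin{prop}\label{prop:local}
Let $p,q$ be generic, let $v\in\V$, and let $X,Y\subseteq\V-\{v\}$ be disjoint. Let $F\subseteq\CC$ be a field containing the entries of $x_u$ for $u\in X\cup Y$ and the numbers $\tau_{uv}$ for $u\in X$. Suppose $\tau_{uv}$ is the same for all $u\in Y$. Put $D=\td(x_v/F)$. Then
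\begin{equation}\label{eq:easy}
D\le 2+\bigl(2-|X|-(|Y|-1)_+\bigr)_+ .
\end{equation}
Moreover, $D\le1$ if $X\cup Y\cup\{v\}$ is not coherent and one of the following holds:
\begin{enumerate}
\item[(i)] $Y=\emptyset$ and $|X|\ge4$;
\item[(ii)] $Y=\emptyset$, $|X|=3$, and two of the $\tau_{uv}$, $u\in X$, are equal;
\item[(iii)] $|X|=|Y|=2$.
\end{enumerate}
\end{prop}

\begin{proof}
For $u\in X\cup Y$ consider the rational function over $F$
\[
T_u(z,w,z',w')=\frac{(z'-q_u)(w-\bar p_u)}{(z-p_u)(w'-\bar q_u)} .
\]
The point $x_v$ satisfies $T_u=\tau_{uv}$ for $u\in X$, and $T_c/T_e=1$ for $c,e\in Y$. At $x_v$, the logarithmic gradient of $T_u$ in $(z',w')$ is
\[
g_u=\bigl((q_v-q_u)^{-1},\,-(\bar q_v-\bar q_u)^{-1}\bigr).
\]
The entries of these vectors are algebraically independent, since $q$ is generic. Fix $c\in Y$ if $Y\neq\emptyset$. The vectors $g_u$ for $u\in X$ and $g_c-g_e$ for $e\in Y-\{c\}$ are then nonzero and pairwise linearly independent. The Jacobian criterion gives \eqref{eq:easy}.

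In cases (i)--(iii) we have $D\le2$. We assume $D=2$ and prove coherence. For $u\in X$ the point $x_v$ satisfies
\begin{equation}\label{eq:in}
(z'-q_u)(w-\bar p_u)=\tau_{uv}(z-p_u)(w'-\bar q_u).
\end{equation}
For distinct $a,b\in X$, these two equations are linear in $(z',w')$, with determinant
\[
\Delta=\tau_{av}(z-p_a)(w-\bar p_b)-\tau_{bv}(z-p_b)(w-\bar p_a).
\]
It is nonzero at $x_v$, because $g_a$ and $g_b$ are independent. Hence $(q_v,\bar q_v)=h(p_v,\bar p_v)$, where $h$ is the solution given by Cramer's rule. Since $D=2$, the numbers $p_v,\bar p_v$ are algebraically independent over $F$. Consequently, every polynomial equation over $F$ that holds at $x_v$ also holds at $(z,w,h(z,w))$ whenever $\Delta(z,w)\ne0$.

Take $(z,w)=(p_a,\bar p_b)$. Here $\Delta\neq0$, and the equations for $a$ and $b$ give $(z',w')=(q_a,\bar q_b)$. The equation for a third vertex of $X$ becomes
\begin{equation}\label{eq:key}
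\lambda_{ac}=\tau_{cv}\bar\lambda_{bc}\qquad(a,b,c\in X\text{ distinct}).
\end{equation}
In case (i), given distinct $a,a',c\in X$, we choose a fourth vertex $b$ and obtain $\lambda_{ac}=\lambda_{a'c}$. In case (ii), say $\tau_{bv}=\tau_{cv}$, we exchange $b$ and $c$ in \eqref{eq:key} and obtain $\lambda_{ac}=\lambda_{ab}$. In both cases $X$ is coherent by (F1), with some ratio $\lambda$. Now \eqref{eq:key} gives $\tau_{cv}=\lambda/\bar\lambda$ for all $c\in X$. So $X\cup\{v\}$ is coherent by (F3) and (F2).

In case (iii), write $X=\{a,b\}$ and $Y=\{c,e\}$. The point $x_v$ also satisfies
\begin{multline*}
(z'-q_c)(w-\bar p_c)(z-p_e)(w'-\bar q_e)\\
=(z'-q_e)(w-\bar p_e)(z-p_c)(w'-\bar q_c).
\end{multline*}
Take $(z,w)=(p_c,\bar p_a)$, where again $\Delta\ne0$. Equation \eqref{eq:in} for $a$ gives $w'=\bar q_a$. The last display then gives $z'=q_c$, and \eqref{eq:in} for $b$ gives $\lambda_{bc}=\tau_{bv}\bar\lambda_{ab}$. The same holds with $e$ in place of $c$, so $\{b,c,e\}$ is coherent. By symmetry $\{a,c,e\}$ is coherent. Thus $X\cup Y$ is coherent with some ratio $\lambda$, and $\tau_{av}=\tau_{bv}=\lambda/\bar\lambda$. We conclude by (F3) and (F2).
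\end{proof}

A \emph{counterexample} is a strongly $6$-connected graph together with generic placements $p,q$ that satisfy \eqref{eq:t} and are not similar. We shall show that none exists.

\begin{prop}\label{prop:reduce}
If there is a counterexample, then there is one in which
\begin{enumerate}
\item[(R1)] $\td(x_v:v\in\V)\ge2n+4$;
\item[(R2)] $(v,u)\in\E$ if and only if $\tau_{vu}=t_v$;
\item[(R3)] no set $N[v]$ is coherent.
\end{enumerate}
\end{prop}

\begin{proof}
Take a counterexample with the fewest vertices. Replace $q$ by $\alpha q+\gamma$, with $\alpha,\bar\alpha,\gamma,\bar\gamma$ algebraically independent over all the $x_v$. This gives (R1). Adding edges gives (R2).

Suppose $N[v]$ is coherent. It has at least seven vertices and differs from $\V$, so $n\ge8$. For distinct $a\in N^-(v)$ and $b\in N^+(v)$ we have $\tau_{ab}=\tau_{av}=t_a$, so $(a,b)\in\E$. Every directed path through $v$ can therefore bypass $v$, and $\G-v$ is strongly $6$-connected. By minimality $\V-\{v\}$ is coherent. Then $\V$ is coherent by (F2), a contradiction.
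\end{proof}

For the next two propositions, fix a counterexample satisfying (R1)--(R3). Partition $\V$ into \emph{classes} according to the value of $t_v$. For $v$ in a class $C$, put $I(v)=N^-(v)-C$. By (R2), an in-neighbor of $v$ is also an out-neighbor exactly when it lies in $C$. Thus $N(v)$ is the disjoint union of $N^+(v)$ and $I(v)$. No body containing $v$ meets both sets, because $\tau_{uv}=t_v$ on the first and $\tau_{uv}\ne t_v$ on the second.

Order $\V$ uniformly at random. Let $F_v$ be the field generated by $x_u$ and $t_u$ for all $u$ that precede $v$. Put
\[
d_v=\td(x_v,t_v/F_v),\qquad d'_v=\td(x_v/F_v(t_v)),
\]
and define the \emph{slack} of $v$ as $s_v=2-\Ex d'_v$. By (R1), every order satisfies
\begin{equation}\label{eq:lower}
\sum_{v\in\V}d_v\ge2n+4 .
\end{equation}
We always have $d_v\le d'_v+1$, and $d_v=d'_v$ unless $v$ is the first vertex of its class. Hence each class $C$ satisfies
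\begin{equation}\label{eq:class}
\sum_{v\in C}\Ex d_v\le 2|C|+1-\sum_{v\in C}s_v .
\end{equation}
The term $1$ is the cost of the unknown attitude of the class.

\begin{prop}\label{prop:slack}
Every vertex $v$ has the following properties.
\begin{enumerate}
\item[(a)] If $|I(v)|\le1$, then $s_v\ge\frac12-\frac3{|N(v)|}$.
\item[(b)] If $|I(v)|=1$ and $N^+[v]$ is not coherent, then $s_v\ge\frac4{21}$.
\item[(c)] If $|I(v)|\ge2$, then $s_v>\frac15$. If $|I(v)|\ge3$, then $s_v>\frac13$.
\item[(d)] If $|I(v)|\ge5$, then $\Ex d_v<2$.
\end{enumerate}
In particular $s_v\geq0$, and $s_v$ is at least $\frac1{14}$, $\frac18$, $\frac16$ when $|N(v)|$ is at least $7$, $8$, $9$, respectively.
\end{prop}

\begin{proof}
Call disjoint nonempty sets $P,Q\subseteq N(v)$ \emph{separated} if no body containing $v$ meets both. Let their sizes be $i$ and $j$, and put $k=i+j$. Let $X$ consist of the members of $P\cup Q$ that precede $v$. Then $|X|$ is uniform on $\{0,\dots,k\}$, and given its size $X$ is a uniformly random subset.

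For $u\in X$ we have $\tau_{uv}\in\{t_u,t_v\}$. So Proposition~\ref{prop:local} applies with $F=F_v(t_v)$ and $Y=\emptyset$. It gives $d'_v\le2+(2-|X|)_+$, and the last term has mean $3/(k+1)$. It also gives $d'_v\le1$ when $|X|\ge3$ and $X$ meets both $P$ and $Q$. The only possible exception is a triple with three distinct values $\tau_{uv}$, and such a triple has at least two members in $I(v)$.

The set $X$ misses $P$, $Q$ and $P\cup Q$ with probabilities $\frac1{i+1}$, $\frac1{j+1}$ and $\frac1{k+1}$. It consists of one vertex from each set with probability $ij/\bigl((k+1)\binom k2\bigr)$. So, if there are no exceptional triples, $s_v$ is at least
\[
S(i,j)=1-\frac1{i+1}-\frac1{j+1}-\frac2{k+1}-\frac{2ij}{k^3-k}.
\]
For fixed $k$, the number $\binom i\ell+\binom j\ell$ of $\ell$-sets that miss $P$ or $Q$ does not increase as the split becomes more balanced. Hence $S(i,j)$ does not decrease.

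(a) By (R3) and (F2), $N(v)$ can be split into two separated sets. There are no exceptional triples, so $s_v\ge S(k-1,1)=\frac12-\frac3k$ with $k=|N(v)|$.

(b) Choose six out-neighbors that do not lie in one body with $v$, and split them into two separated sets. Add the member of $I(v)$ to a smallest one. The sets remain separated, and their sizes are $5,2$ or $4,3$. Thus $s_v\ge S(5,2)=\frac4{21}$.

(c) Let $P$ consist of six out-neighbors and $Q$ of $j$ members of $I(v)$. At most $6\binom j2$ exceptional triples meet both sets, and each has probability $1/\bigl((k+1)\binom k3\bigr)$. For $j=2$ and $j=3$ we get the lower bounds
\[
S(6,2)-\tfrac1{84}=\tfrac{61}{252}>\tfrac15,\quad
S(6,3)-\tfrac3{140}=\tfrac{47}{140}>\tfrac13 .
\]

(d) Choose five members of $I(v)$ and six out-neighbors. Let $X$ and $Y$ be those of the first and second kind that precede $v$, and write $i=|X|$, $j=|Y|$. If $j\ge1$, then $t_v\in F_v(x_v)$. Apply Proposition~\ref{prop:local} with $F=F_v$, using case (iii) on two-element subsets when $i,j\ge2$. This gives
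\[
d_v\le2+\mathbf 1_{j=0}+\bigl(2-i-(j-1)_+\bigr)_+-\mathbf 1_{i\ge2,\,j\ge2}.
\]
The values $(0,0),(0,1),(1,0),(1,1),(0,2)$ of $(i,j)$ have probabilities $11,6,5,6,3$, each divided by $132$. The last three terms therefore have means $\frac17$, $\frac4{11}$ and
\[
1-\tfrac26-\tfrac27+\tfrac{28}{132}=\tfrac{137}{231}.
\]
Since $\frac17+\frac4{11}=\frac{117}{231}$, we obtain $\Ex d_v<2$.

The final assertion follows from (a) and (c), as $|N(v)|\ge6$.
\end{proof}

We now show that the edges entering a class make up for its unknown attitude.

\begin{prop}\label{prop:class}
Every class $C\ne\V$ satisfies $\sum_{v\in C}\Ex d_v\le2|C|$.
\end{prop}

\begin{proof}
Each $v\in C$ has $|I(v)|\ge7-|C|$. If $|C|\le2$, we apply Proposition~\ref{prop:slack}(d). Otherwise, by \eqref{eq:class}, it suffices to show that the total slack of $C$ is at least $1$. For $3\le|C|\le5$ this follows from Proposition~\ref{prop:slack}(c).

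Let $|C|\ge6$, and put $T=\{v\in C:I(v)\ne\emptyset\}$. Every path from $\V-C$ into $C$ meets $T$, so $|T|\ge6$. Call $v\in T$ \emph{poor} if $s_v<\frac4{21}$. A poor vertex has $|I(v)|=1$, and $N^+[v]$ lies in a body $B_v$. Such a body $B=B_v$ has two properties.

First, $B\cap C$ contains $v$ and its at least five in-neighbors in $C$. By (R2), each $u\in B\cap C$ senses all other vertices of $B$. By (R3) it also has a neighbor outside $B$. Thus $B\cap C$ has at least six vertices, each with at least $|B|\ge7$ neighbors.

Second, let $R$ be the set of poor vertices $u\in T$ with $B_u=B$. All their out-neighbors lie in $B$, and $B\ne\V$. So $B-R$ separates $R$ from $\V-B$, which gives $|R|\le|B|-6$.

If one of these bodies has at least nine vertices, then six vertices of $C$ have slack at least $\frac16$, and we are done. Assume that each has seven or eight vertices, and distinguish cases by the number of distinct bodies $B_v$.
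\begin{itemize}
\item If there is none, the total slack is at least $6\cdot\frac4{21}>1$.
\item If there is one and it has seven vertices, at most one vertex is poor. The total is at least $5\cdot\frac4{21}+\frac1{14}=\frac{43}{42}$.
\item If there is one and it has eight vertices, at most two vertices are poor. The total is at least $4\cdot\frac4{21}+\frac28=\frac{85}{84}$.
\item If there are two, at most four vertices are poor, so we can choose two vertices of $T$ that are not. By (F2) the bodies cover at least eleven vertices of $C$, and at least nine of these differ from the chosen two. The total is at least $2\cdot\frac4{21}+\frac9{14}=\frac{43}{42}$.
\item If there are three or more, they cover at least $6+5+4$ vertices of $C$. The total is at least $\frac{15}{14}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose a counterexample exists, and choose it as in Proposition~\ref{prop:reduce}. If it has several classes, Proposition~\ref{prop:class} gives $\sum_v\Ex d_v\le2n$. If it has one class, then \eqref{eq:class} and $s_v\ge0$ give $\sum_v\Ex d_v\le2n+1$. Both bounds contradict \eqref{eq:lower}, so there is no counterexample.

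Now let $\G$ be strongly $6$-connected and $p$ generic. Proposition~\ref{prop:generic}(b) shows that $\delta(\G)=0$. Since $\sigma(\G)=n$, the rank is $3n-4$. Let $(\G,q,\phi)$ be equivalent to $(\G,p,\psi)$. By Proposition~\ref{prop:generic}(a), $q$ is similar to a generic placement. That placement has the same list $A_\G$ as $p$, so it is similar to $p$. All out-degrees are positive, and therefore the two frameworks are congruent.
\end{proof}

For graphs of lower connectivity, global rigidity can be certified by $n$ applications of the rank test. The following statement also allows agents that sense nothing, such as landmarks.

\begin{thm}\label{thm:deleted}
Let $(\G,p,\psi)$ be generic with $n\ge4$, and suppose $\delta(\G-v)=0$ for all $v\in\V$. Then every equivalent framework has a placement similar to $p$. In particular, $(\G,p,\psi)$ is globally rigid if
\[
\rk[\B_{\G-v}]=3(n-1)-4\quad\text{for all }v\in\V .
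\]
\end{thm}

\begin{proof}
Let $A_\G(q)=A_\G(p)$. By Proposition~\ref{prop:generic}(a), applied to each $\G-v$, the points $q_u$ are distinct and all shapes of $q$ are transcendental. Label any two vertices $1$ and $2$. Let $\zeta_a$ and $f_a$ be the shapes of $(1,2,a)$ in $p$ and in $q$. The numbers $\zeta_a,\bar\zeta_a$ with $a\ne1,2$ are algebraically independent.

For each $v\notin\{1,2,a\}$, the same proposition shows that $f_a$ is algebraic over $\{\zeta_u,\bar\zeta_u:u\ne v\}$. A number that is algebraic over several subsets of an algebraically independent set is algebraic over their intersection. So $f_a$ is algebraic over $\zeta_a,\bar\zeta_a$. The labels were arbitrary, and hence every shape of $q$ is algebraic over the corresponding shape of $p$ and its conjugate.

Extend the derivations $\partial_a=\partial/\partial\zeta_a$ and $\bar\partial_a=\partial/\partial\bar\zeta_a$ to the algebraic closure of $\QQ(\zeta,\bar\zeta)$. For $a\ne b$, the shape $f_a/f_b$ is algebraic over $\zeta_a/\zeta_b$ and $\bar\zeta_a/\bar\zeta_b$. It is therefore annihilated by $\zeta_a\partial_a+\zeta_b\partial_b$, which gives
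\[
\zeta_a\partial_af_a/f_a=\zeta_b\partial_bf_b/f_b .
\]
The two sides are algebraic over disjoint sets of variables. Their common value is thus an algebraic number $\mu$ that does not depend on $a$. The shape $(f_a-1)/(f_b-1)$ yields a second algebraic number $\nu$ in the same way, and
\begin{equation}\label{eq:ode}
\zeta_a\partial_af_a=\mu f_a,\qquad(\zeta_a-1)\partial_af_a=\nu(f_a-1).
\end{equation}

Suppose $\mu\neq0$, so that $\partial_af_a\neq0$. Differentiating both equations and eliminating $\partial_a^2f_a$ gives $(\mu-1)(\zeta_a-1)=(\nu-1)\zeta_a$. Hence $\mu=\nu=1$, and \eqref{eq:ode} gives $f_a=\zeta_a$ for all $a$. So $q$ is similar to $p$.

Suppose $\mu=0$. Since $f_a$ is transcendental, $\bar\partial_af_a\ne0$. The same argument with $\bar\partial_a$ gives $f_a=\bar\zeta_a$ for all $a$. Conjugation inverts every entry of $A_\G$, so all entries of $A_\G(p)$ equal $\pm1$. This contradicts $\td(A_{\G-v}(p))=2n-6>0$.

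Finally, the displayed rank conditions imply that $\delta(\G-v)=0$ for all $v$ and that all out-degrees are positive.
\end{proof}

\begin{rem}
Vertices cannot be replaced by edges in the first assertion of Theorem~\ref{thm:deleted}. Let three agents sense six landmarks inside their triangle. Three views of five generic landmarks have finitely many solutions \cite{AO}, so $\delta=0$ after any one edge is deleted. Nevertheless, the three-view ambiguity of \cite{AO} is present. Replace each landmark by its isogonal conjugate and reflect the whole picture. This preserves all measured angles and reverses the orientation of the triangle.
\end{rem}

\section{Uniqueness of Relative Position Estimates}\label{sec:est}

The estimator of \cite{ZFR} minimizes a nonnegative cost $J$. The cost vanishes exactly when the estimated poses reproduce all bearings, put a chosen agent $\iota$ at the origin with zero attitude, and put a second agent $\kappa$ at unit distance from it. Under infinitesimal rigidity, the true unscaled poses are an isolated zero of $J$. Our theorems exclude all other zeros.

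\begin{cor}
Suppose that a generic framework satisfies the hypothesis of Theorem~\ref{thm:main}, or has $n\geq4$ and satisfies the displayed rank conditions of Theorem~\ref{thm:deleted}. Then the true unscaled poses are the only global minimizer of $J$.
\end{cor}

\begin{proof}
A zero of $J$ is equivalent to the true framework, so it has the form $(\alpha p+\gamma,\psi+\arg\alpha)$. The conditions on $\iota$ and $\kappa$ determine $\alpha$ and $\gamma$.
\end{proof}

A zero residual therefore certifies the estimate. The corollary does not assert that gradient descent reaches this minimizer from every initial condition.

Theorem~\ref{thm:main} also applies to sparse random networks, in which almost no measurement is reciprocated. Let $\G(n,\rho)$ contain each of the $n(n-1)$ possible edges independently with probability $\rho$.

\begin{cor}\label{cor:random}
Let $\rho=\rho(n)$ be arbitrary. With probability tending to one, the following are equivalent for every generic framework on $\G(n,\rho)$:
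\begin{enumerate}
\item[(i)] every out-degree is positive;
\item[(ii)] $\rk[\B_\G]=3n-4$;
\item[(iii)] the framework is globally rigid.
\end{enumerate}
\end{cor}

\begin{proof}
By the constant rank theorem, (iii) implies (ii). Also (ii) implies (i). If $\rho<0.9\ln n/n$, then (i) has probability $(1-(1-\rho)^{n-1})^n\to0$. We may therefore assume that the graph contains the union of independent random graphs $\G_1$ and $\G_2$, with edge probabilities $\rho_1=0.1\ln n/n$ and $\rho_2=0.8\ln n/n$.

Put $\ell=n/20$. With probability at least $1-4^ne^{-\rho_1\ell^2}\to1$, the graph $\G_1$ has an edge from $P$ to $Q$ for all disjoint sets $P,Q$ of size at least $\ell$. Assume this, and start with $U=\V$ and $R^+=R^-=\emptyset$.

While $\G_1[U]$ is not strongly $6$-connected, partition $U$ into $P,Z,Q$, where $|Z|\le5$, the sets $P,Q$ are nonempty, and no edge goes from $P$ to $Q$. If $|P|<\ell$, move $P$ from $U$ to $R^+$. Otherwise $|Q|<\ell$, and we move $Q$ to $R^-$. At every stage, at most $5|R^+|$ vertices of $U$ receive an edge from $R^+$, and at most $5|R^-|$ send an edge to $R^-$.

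Suppose $R^+$ is the first of the two sets to reach size $\ell$. At that moment $|R^+|<2\ell$ and $|R^-|<\ell$. So at least $n-13\ell\ge\ell$ vertices of $U$ receive no edge from $R^+$, a contradiction. The same argument applies to $R^-$. The process thus ends with $|U|\ge0.9n$ and $\G_1[U]$ strongly $6$-connected.

In $\G_2$, the number of neighbors in $U$ of a vertex outside $U$ is binomial, with mean at least $1.4\ln n$ for large $n$. It is at most three with probability $O(n^{-1.4}\ln^3n)$. So, with probability tending to one, every $v\notin U$ has two in-neighbors or three out-neighbors in $U$.

Let $(q,\phi)$ be equivalent to a generic $(p,\psi)$. By Theorem~\ref{thm:main} we may assume that they agree on $U$. Two in-neighbors in $U$ place $q_v$ on two lines that meet only at $p_v$. Three out-neighbors $a,b,c\in U$ place $q_v$ on the circles through $p_a,p_b,p_v$ and through $p_a,p_c,p_v$. These circles meet only at $p_a$ and $p_v$, and $q_v\ne p_a$. Hence $q=p$, and (i) implies (iii).
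\end{proof}

\section{Sharpness Examples}\label{sec:ex}

We give two examples on strongly $5$-connected graphs. The first is the construction of Lov\'asz and Yemini \cite{LY}; see also \cite[\S2.1]{Vil}. Take a $5$-regular $5$-connected graph on $M$ vertices, where $M$ can be arbitrarily large. Replace each vertex by a copy of $K_5$, attaching one of its five edges to each vertex of the copy. The result is $5$-connected \cite{LY}. Let $\HH$ be the directed graph containing both orientations of every edge.

Place $\HH$ generically. Let $W$ be the space of velocities that preserve its bearings when $\dot\psi=0$. There are $10M$ unknowns. Each copy of $K_5$ imposes at most seven independent equations, and the remaining edges impose at most $5M/2$. Hence $\dim W\ge M/2$. For $M\ge10$ the rank test fails. So does global rigidity, since a small displacement in $W$ preserves the bearings exactly.

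The second example passes the rank test.

\begin{prop}\label{prop:sharp}
There is a strongly $5$-connected directed graph with generic rank $3n-4$, and a nonempty open set of its frameworks, none of which is globally rigid.
\end{prop}

\begin{proof}
Begin with a core of four agents. Agents $a,b,c$ all sense one another, $a$ senses $v$, and $v$ senses $b$ and $c$. Choose a base position with no three points collinear, in which the line $p_ap_v$ is tangent to the circle through $p_b,p_c,p_v$.

At nearby positions without tangency, the core is infinitesimally rigid. Indeed, once the triangle $abc$ is fixed, $\dot p_v$ must be tangent to both the line and the circle. The line also meets the circle in a second point near $p_v$. By the inscribed angle theorem, moving $v$ to that point and slightly changing its attitude preserves all bearings of the core. This second solution is not congruent to the first, and both tend to the base position together.

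Take $\HH$ with $M\ge82$. A velocity in $W$ with no vertical components is a horizontal translation, because $\HH$ is connected and has no horizontal edge. So there are $40$ vertices whose vertical velocities are linearly independent forms on $W$. Assign ten of them to each core agent, which senses five and is sensed by the other five. The resulting graph is strongly $5$-connected.

Keep the core fixed at its base position and translate $\HH$ far away horizontally. After scaling, the rows of the $40$ connecting edges, restricted to $W$, converge to the $40$ vertical velocities. Fix a translate for which these rows are independent.

Suppose a nonzero vector of $\ker\B_\HH$ is annihilated by all connecting rows. It moves some point $p_u$. Since $p_a,p_b,p_c$ are not collinear, the row of one of $(a,u),(b,u),(c,u)$ does not annihilate it. Add that edge and repeat. At the end, the connecting rows form a basis of the dual space of $\ker\B_\HH$.

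The nearby frameworks equivalent to the given one on $\HH$ form a manifold with tangent space $\ker\B_\HH$. This manifold varies smoothly with the placement, because $\B_\HH$ has locally constant rank. By the implicit function theorem, the following holds throughout a neighborhood of the base framework. Any sufficiently small change of the core can be compensated by a change of $\HH$ that preserves both its own bearings and the connecting bearings.

The second solution of the core thus extends to the whole graph, for every framework that is close enough to the base and has no tangency. These frameworks are also infinitesimally rigid. Indeed, after a trivial motion is subtracted, a kernel vector vanishes on the core, and then on $\HH$. The generic rank is therefore $3n-4$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The rank test of \cite{ZFR} guarantees that body-frame bearings determine a formation locally. For generic positions, we have shown that they determine it globally if the sensing graph is strongly $6$-connected, or if there are at least four agents and the rank test survives the loss of any one of them. Six is the least strong connectivity that guarantees the rank condition. It is also the least at which that condition guarantees generic global rigidity.

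A necessary and sufficient graph condition for generic global rigidity in $SE(2)$ remains open. It would have to account for exceptional families such as the three-view ambiguity. We also do not know the least sufficient connectivity for graphs with no reciprocated edges, or whether the unique solution can be computed efficiently under our hypotheses.

\end{document}
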